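\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\lfloor d/2\rfloor}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Bin}{Bin}
\numberwithin{equation}{section}

\begin{document}

\title{Balanced Radon Partitions Beyond the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
White conjectured that a partition of $N$ independent Gaussian points in $\Rd$ is more likely to be a Radon partition the more balanced it is. For $N\geq Cd^4$, we determine how much of this statement holds for independent points from an arbitrary distribution that gives no mass to hyperplanes. Enlarging the smaller part from $m$ to $m+1\leq N/2$ points strictly increases the probability for every such distribution if and only if $m\geq\hd$. Below this threshold the order can be reversed: for $d\geq6$ and $N\geq Cd^4$ we construct a smooth positive density, depending on $N$, for which the probability strictly decreases as $m$ runs from $2$ to $\hd$. The main tool is a formula that expresses the Radon probabilities for any $N\geq d+1$ through $d+2$ random points.
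\end{abstract}

\section{Introduction}

Some facts about random point sets hold for every distribution, while others depend on the model. Color $m$ independent points red and $n$ further points blue, all chosen from a distribution $\mu$ on $\Rd$ that gives no mass to hyperplanes. Let $P_\mu(m,n)$ be the probability that the coloring is a Radon partition, meaning that the red and blue convex hulls meet. By Cover's counting theorem \cite{Co}, the average of this probability over all colorings of $N=m+n$ points does not depend on $\mu$. The individual probabilities do.

White \cite{Wh} obtained formulas for $P_\mu(m,n)$ when $\mu$ is Gaussian, and conjectured that in this case, for $N\geq d+2$,
\begin{equation}\label{white}
P_\mu(m,N-m)<P_\mu(m+1,N-m-1)\qquad\text{whenever }1\leq m<\lfloor N/2\rfloor .
\end{equation}
The reasons offered for the conjecture come from convex position, the moment curve and the van Kampen--Flores theorem, none of which involves the Gaussian distribution. We therefore ask how far (\ref{white}) can be extended. For $N\geq Cd^4$, with $C$ an absolute constant, we show that it holds for every $\mu$ exactly when $m\geq\hd$ (Theorem \ref{main}). For $2\leq m<\hd$ the opposite strict inequality can hold, even for a smooth positive density (Theorem \ref{reverse}). This density has to depend on $N$, since each fixed density satisfies all of (\ref{white}) once $N$ is large enough (Corollary \ref{fixed}). We do not settle the Gaussian conjecture for all $N$.

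The closest earlier work concerns $N=d+2$. For Gaussian points, Frick, Newman and Pegden \cite{FNP} related the sizes of the parts to Youden's demon problem. Chan, Kalai, Narayanan, Ter-Saakov and White \cite{CKNTW} proved strong unimodality results for these sizes, and asked about larger point sets and about points from a convex body. Other specific models are solved in \cite{KP,Ba}. In another direction, $\binom Nm(1-P_\mu(m,N-m))$ is the expected number of $m$-sets, whose order of magnitude is studied in \cite{BS,LR}. Such estimates do not give (\ref{white}), which near $m=N/2$ compares consecutive expectations to within a factor $1+O(1/N)$.

In Section 2 we prove a formula for $P_\mu(m,n)$ that is valid for every $\mu$. It assigns an extreme vertex to each cell of an arrangement. This idea, and the Dehn--Sommerville type relations that come with it, are familiar from the study of levels in arrangements \cite{Mu,Wa,SW} and from the continuous upper bound theorem of Wagner and Welzl \cite{WW}. Here we draw the auxiliary directions from $\mu$ itself, so that every term involves the same random variables. Section 3 uses the formula to prove the positive result, Section 4 contains the counterexamples, and Section 5 lists two questions.

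\section{Radon probabilities for a general law}

Throughout, a \emph{law} is a Borel probability measure $\mu$ on $\Rd$ that gives mass zero to every hyperplane. Independent points from $\mu$ are almost surely in general position. We identify $x\in\Rd$ with $(1,x)\in\bbR^{d+1}$, so that affine functions become linear functionals, and any $d+1$ of our points are linearly independent.

\begin{df}
For $\eps\in\{\pm1\}^N$ and independent points $x_1,\ldots,x_N$ from $\mu$, let $s(\eps)$ be the probability that some affine function $f$ satisfies $\eps_if(x_i)>0$ for all $i$. If $\eps$ has $m$ negative (red) and $n$ positive (blue) entries, we also write $s(m,n)$.
\end{df}

Thus $s(m,n)=1-P_\mu(m,n)$.

\begin{df}
Let $z_1,\ldots,z_{d+2}$ be independent points from $\mu$. Let $\alpha\neq0$ be their affine dependency, and let $\ell\neq0$ be an affine function vanishing at $z_1,\ldots,z_d$. Choose the overall signs of $\alpha$ and $\ell$ by two independent fair coins, and put
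$$\sigma_i=\sgn\alpha_i\quad(1\leq i\leq d),\qquad \theta=\mu(\ell>0)-\mu(\ell<0).$$
\end{df}

The distribution of $(\sigma,\theta)$ is unchanged if we permute the $\sigma_i$, or replace $\sigma$ by $-\sigma$, or replace $\theta$ by $-\theta$.

\subsection{A formula in terms of $d+2$ points}

For $0\leq k\leq d$ put
$$R_k(\eps)=2^{1-N}\sum_{B=\{b_1<\cdots<b_k\}\subseteq[N]}\bbE\Big[\prod_{l=1}^k(1+\eps_{b_l}\sigma_l)\prod_{i\notin B}(1+\eps_i\theta)\Big].$$

\begin{prop}\label{formula}
For every law and every $N\geq d+1$,
$$s(\eps)=R_d(\eps)+R_{d-2}(\eps)+\cdots,$$
where the sum ends with $R_1$ or $R_0$.
\end{prop}

\begin{proof}
Take further independent points $u_1,\ldots,u_{d+1}$ from $\mu$. For $0\leq k\leq d$, let $L_k$ be the $(k+1)$-dimensional space of affine functions vanishing at $u_1,\ldots,u_{d-k}$, and let $L_{-1}=L_{-2}=\{0\}$. Define $s_k(\eps)$ like $s(\eps)$, but with $f$ restricted to $L_k$. Since $s_d=s$, it suffices to prove
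\begin{equation}\label{step}
s_k(\eps)-s_{k-2}(\eps)=R_k(\eps)\qquad\text{for }0\leq k\leq d\text{ and }N\geq k+1 .
\end{equation}
For $k=0$ this follows by conditioning on the line $L_0$.

Let $k\geq1$, and consider the pointed cone
$$K=\{f\in L_k\ :\ \eps_if(x_i)\geq0\text{ for all }i\}.$$
A nonzero $f\in K$ vanishes on at most $k$ of the $x_i$. Evaluations at those points are independent on $L_k$, so $f$ can be perturbed to satisfy all the inequalities strictly. The same is true within $L_{k-2}$. Hence the left side of (\ref{step}) is the probability of the event
$$\mathcal E=\{K\neq\{0\}\text{ and }K\cap L_{k-2}=\{0\}\}.$$

Write $a=u_{d-k+1}$ and $b=u_{d-k+2}$. The map $\pi(f)=(f(a),f(b))$ on $L_k$ has kernel $L_{k-2}$. Given a $k$-set $B\subseteq[N]$ and a nonzero $f\in L_k$ vanishing at $x_i$ for $i\in B$, the vector $f(a)b-f(b)a$ lies in the kernel of $f$. We can therefore write
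\begin{equation}\label{dependency}
f(a)b-f(b)a=\sum_{i\in B}c_ix_i+\sum_{j\leq d-k}c_j'u_j .
\end{equation}
This is the affine dependency of $d+2$ points in general position, so all $c_i$ are nonzero. For $g\in L_k$ it gives
\begin{equation}\label{det}
\det(\pi f,\pi g)=\sum_{i\in B}c_i\,g(x_i).
\end{equation}
Call $(B,f)$, with $f$ taken up to positive scaling, a \emph{first pair} if $\eps_i=\sgn f(x_i)$ for $i\notin B$ and $\eps_i=\sgn c_i$ for $i\in B$.

Suppose $\mathcal E$ holds. Then $\pi(K)$ is a nonzero pointed cone in the plane, so some extreme ray $f$ of $K$ has $\det(\pi f,\pi g)\geq0$ for all $g\in K$. This $f$ vanishes on exactly $k$ of the points, indexed by a set $B$. For $g\in K$ near $f$, the numbers $\eps_ig(x_i)$, $i\in B$, take all small nonnegative values independently. By (\ref{det}), $(B,f)$ is a first pair.

Conversely, suppose $(B,f)$ is a first pair. Then $f\in K$, and (\ref{det}) is nonnegative on $K$ and vanishes only on the ray of $f$. As $\pi f\neq0$, the event $\mathcal E$ holds. By antisymmetry of the determinant there is no other first pair.

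Thus $\one_{\mathcal E}$ is the number of first pairs. Reversing the orientation of the plane, it is also the number of \emph{last pairs}, defined with $\eps_i=-\sgn c_i$ on $B$. Average the two counts. For each $B$ we obtain four terms of weight $\frac12$, one for each choice of the overall signs of $f$ and of the dependency (\ref{dependency}). Conditioning on the $d+2$ points in (\ref{dependency}), their total expectation is
$$2\,\bbE\Big[\prod_{l=1}^k\frac{1+\eps_{b_l}\sigma_l}2\prod_{i\notin B}\frac{1+\eps_i\theta}2\Big].$$
Summing over $B$ proves (\ref{step}).
\end{proof}

Put $y=(1-\theta)/2$, and let $\mathcal A_{ij}$ be the event that $\sigma_1=\cdots=\sigma_i=-1$ and $\sigma_{i+1}=\cdots=\sigma_{i+j}=1$. Grouping the sets $B$ by their colors gives
\begin{equation}\label{mixture}
s(m,n)=2\sum_{i,j}\binom mi\binom nj\,\bbE\big[\one_{\mathcal A_{ij}}\,y^{m-i}(1-y)^{n-j}\big].
\end{equation}
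The sum is over $0\leq i\leq m$ and $0\leq j\leq n$ with $i+j\in\{d,d-2,\ldots\}$. For example, if $d=1$ then $y$ is uniform on $[0,1]$, and we recover $s(m,n)=2/\binom{m+n}m$, as in \cite{Wh}.

\subsection{Two properties of $\theta$}

The first property says that the correlations among the signs $\sigma_i$ are controlled by $\theta$.

\begin{lem}\label{null}
For $1\leq q\leq d$ we have $\bbE\prod_{i=1}^q(\sigma_i+\theta)=0$. Moreover, $\theta$ is not almost surely zero.
\end{lem}

\begin{proof}
For odd $q$ the identity follows from symmetry. For even $q$ take $N=q+1$. Every sign pattern on $q+1$ points is realized in $L_q$, so (\ref{step}) gives
$$1=R_q(\eps)+R_{q-2}(\eps)+\cdots+R_0(\eps).$$
Multiply by $\eps_1\cdots\eps_q$ and sum over $\eps$. The left side becomes $0$. A set $B$ with $|B\cap[q]|=j$ contributes $2\bbE[\sigma_1\cdots\sigma_j\theta^{q-j}]$ on the right. Since $B\mapsto B\cap[q]$ is a bijection from the even subsets of $[q+1]$ to all subsets of $[q]$, the identity follows.

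If $\theta=0$ almost surely, then every nonempty product of distinct $\sigma_i$ has mean zero, and $s(\eps)$ does not depend on $\eps$. It then equals $s(1,\ldots,1)=1$, contradicting Radon's theorem.
\end{proof}

The second property says that large values of $\theta$ force small nonzero values as well.

\begin{lem}\label{rotation}
For $N\geq1$ let $Q_N=\bbE[\theta^2\one_{|\theta|\leq N^{-1/2}}]$. Then
$$0<\bbE\min(1,N\theta^2)\leq17N^{3/2}Q_N.$$
\end{lem}

\begin{proof}
Put $\eta=N^{-1/2}$. Condition on $z_1,\ldots,z_{d-1}$ and take the quotient of $\bbR^{d+1}$ by their span, which is a plane. Let $\nu$ be the distribution of the angle modulo $\pi$ of the image of $z_d$. It has no atoms. Let $\vartheta(\varphi)$ be the difference between the masses on the two sides of the directed line through the origin at angle $\varphi$. Then $|\theta|$ is distributed as $|\vartheta|$ under $\nu$.

On any interval of length at most $\pi$, the function $\vartheta$ changes by at most twice the $\nu$-measure of that interval. In particular it is continuous, and it has a zero because $\vartheta(\varphi+\pi)=-\vartheta(\varphi)$. If $|\vartheta|$ exceeds $\eta$ somewhere, there is an interval on which it passes between $\eta/2$ and $\eta$ while staying in $[\eta/2,\eta]$. This interval has measure at least $\eta/4$. Removing the conditioning,
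$$\bbP(\eta/2\leq|\theta|\leq\eta)\geq\tfrac\eta4\,\bbP(|\theta|>\eta).$$
Hence $\bbP(|\theta|>\eta)\leq16N^{3/2}Q_N$. Finally, $\bbE\min(1,N\theta^2)=NQ_N+\bbP(|\theta|>\eta)$, and this is positive by Lemma \ref{null}.
\end{proof}

\section{When does balancing help for every law?}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $d\geq1$, $N\geq Cd^4$ and $1\leq m<\lfloor N/2\rfloor$. Then
$$P_\mu(m,N-m)<P_\mu(m+1,N-m-1)$$
holds for every law $\mu$ on $\Rd$ if and only if $m\geq\hd$.
\end{thm}

Necessity is immediate from the moment curve $(t,t^2,\ldots,t^d)$. Any $j\leq d/2$ points on it can be strictly separated from finitely many other points on it, using the polynomial $\prod_{i\leq j}(t-t_i)^2$. For an atomless measure on the curve and $m<\hd$, both sides are therefore zero. Theorem \ref{reverse} will give a stronger failure.

We now prove sufficiency. Put $n=N-1-m$, so that $m<n$, and our goal is
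\begin{equation}\label{goal}
s(m,n+1)>s(m+1,n).
\end{equation}
We have $d\leq N^{1/4}$, and by increasing $C$ we may assume that $N$ exceeds any given absolute constant. All constants in $O(\cdot)$ are absolute. Note that
\begin{equation}\label{trivial}
s(m,n)\geq\binom{m+n}m^{-1},
\end{equation}
because the red points may be the $m$ points with the smallest first coordinates.

\begin{lem}\label{ratios}
Let $Y=\frac m{N-1}+2N^{-1/3}$. Then
$$\frac{s(m,n+1)}{s(m,n)}\geq1-Y,\qquad\text{and if $m\geq d$, then}\quad\frac{s(m+1,n)}{s(m,n)}\leq\frac{m+1}{m+1-d}\,Y .$$
\end{lem}

\begin{proof}
Dividing the right side of (\ref{mixture}) by $s(m,n)$ defines a probability measure on triples $(i,j,y)$. Let $\bar y$ be the mean of $y$ under this measure. We have $\binom{n+1}j\geq\binom nj$, and $\binom{m+1}i\leq\frac{m+1}{m+1-d}\binom mi$ for $i\leq d\leq m$. So both inequalities hold with $\bar y$ in place of $Y$, and it remains to show that $\bar y\leq Y$.

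Write $M=N-1$, $\delta=N^{-1/3}$ and $k=i+j$. For $y\geq\frac{m+d}M+\delta$, Hoeffding's inequality gives
\begin{align*}
\binom Mm\binom mi\binom nj y^{m-i}(1-y)^{n-j}
&=\binom Mk\binom ki\,\bbP\big(\Bin(M-k,y)=m-i\big)\\
&\leq\binom Mk\binom ki\,\bbP\big(\Bin(M,y)\leq m+d\big)\\
&\leq\binom Mk\binom ki e^{-2M\delta^2}.
\end{align*}
By (\ref{trivial}), these values of $y$ have total probability at most $2(2N)^de^{-2M\delta^2}$. This is at most $1/N$, as $d\leq N^{1/4}$. Hence $\bar y\leq\frac{m+d}M+\delta+\frac1N\leq Y$.
\end{proof}

\subsection{The case $\hd\leq m\leq2d$}

This is the only case in which the threshold $\hd$ is used. Put $h=\hd+1$, and note that $h\leq d$.

\begin{lem}\label{block}
For every law and every $b\geq d+1$, we have $s(h,b)\leq5d^2/b$.
\end{lem}

\begin{proof}
Take $h$ red and $b$ blue points. For $0\leq i\leq h$, let $\mathcal E_i$ be the event that some nonzero affine dependency is nonpositive on the blue points and nonnegative on the first $i$ red points. Then $\mathcal E_h$ is the event that the coloring is a Radon partition.

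If $\mathcal E_0$ fails, then by Farkas' lemma the red points are the vertices of an $(h-1)$-face of the convex hull of all the points. By the upper bound theorem \cite{Mc}, the hull has at most as many $(h-1)$-faces as the cyclic $d$-polytope with $b+h$ vertices. Every $(h-1)$-face of the cyclic polytope contains an end vertex or two consecutive vertices, since otherwise it would alternate with its complement along $2h+1\geq d+2$ points. So $\mathcal E_0$ fails with probability at most $h(h+1)/(b+h)$.

On $\mathcal E_{i-1}\setminus\mathcal E_i$, every dependency witnessing $\mathcal E_{i-1}$ is negative at the $i$-th red point. Recolor that point blue. Then dependencies with the required signs still exist, and all of them use this point. One of them has support of size at most $d+2$, so at most $d+2$ blue points are used by all of them. The $b+1$ blue points are exchangeable, and therefore $\bbP(\mathcal E_{i-1}\setminus\mathcal E_i)\leq(d+2)/(b+1)$. Altogether $s(h,b)\leq h(h+d+3)/b\leq5d^2/b$.
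\end{proof}

Condition on $n$ blue points, and let $q_j$ be the conditional probability that $j$ new red points can be separated from them. Deleting a red point preserves separability. The Loomis--Whitney inequality for product measures (see \cite{Fi}) thus gives $q_{j+1}^{\,j}\leq q_j^{\,j+1}$, so $q_j^{1/j}$ is nonincreasing. Since $m+1\geq h$,
\begin{equation}\label{LW}
q_{m+1}=q_{m+1}^{m/(m+1)}q_{m+1}^{1/(m+1)}\leq q_m\,q_h^{1/h}.
\end{equation}

Split off $\lfloor n/b\rfloor$ disjoint blocks of $b=40d^2$ blue points. If $q_h>\frac12$, then the corresponding quantity for each block also exceeds $\frac12$. By Lemma \ref{block} and Markov's inequality, this has probability at most $\frac14$ for each block, independently. Taking expectations in (\ref{LW}),
$$s(m+1,n)\leq2^{-1/h}s(m,n)+4^{-\lfloor n/b\rfloor}.$$
Here $2^{-1/h}\leq1-\frac1{2d}$ and $n/b\geq\sqrt N/80$, while $s(m,n)\geq N^{-2d}$ by (\ref{trivial}). Using $d\leq N^{1/4}$ and Lemma \ref{ratios}, we obtain
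$$\frac{s(m+1,n)}{s(m,n)}\leq1-\frac12N^{-1/4}+\frac1N<1-3N^{-1/3}\leq\frac{s(m,n+1)}{s(m,n)}.$$

\subsection{The case $m\geq2d$ and $n-m\geq7N^{2/3}$}

Here $\frac{m+1}{m+1-d}\leq2$ and $\frac{m(m+1)}{m+1-d}\leq m+2d$. Lemma \ref{ratios} gives
$$\frac{s(m,n+1)-s(m+1,n)}{s(m,n)}\geq\frac{n-m-2d}{N-1}-6N^{-1/3}>0 .$$

\subsection{The case $n-m\leq7N^{2/3}$}

Put $S=n-m\geq1$. The gain in this case is proportional to the quantity $Q_N$ of Lemma \ref{rotation}, for which we have no lower bound polynomial in $1/N$. We will therefore bound every error by a multiple of $Q_N$.

Fix $k\leq d$, and from now on write $\sigma=(\sigma_1,\ldots,\sigma_k)$. Let $\eps$ be uniform among the vectors in $\{\pm1\}^N$ with sum $t$, independently of $(\sigma,\theta)$, and put
$$T(t)=\bbE\Big[\prod_{l\leq k}(1+\eps_l\sigma_l)\prod_{l>k}(1+\eps_l\theta)\Big].$$
On vectors with sum $t$ we have $R_k=2^{1-N}\binom NkT(t)$. By Proposition \ref{formula}, (\ref{goal}) follows if $T(S+1)>T(S-1)$ for every $k\leq d$.

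\medskip\noindent\emph{The first product.} The moments $\kappa_a(t)=\bbE[\eps_1\cdots\eps_a]$ satisfy $\kappa_0=1$ and
$$t\kappa_a=a\kappa_{a-1}+(N-a)\kappa_{a+1}.$$
This recurrence extends $\kappa_a$ to a polynomial in $t$ with the parity of $a$. Put $\rho=1/(4d)$. For complex $|t|\leq N/(8d)$ and $a<d$ we have $|t|\rho+a\leq(N-a)\rho^2$. By induction, $|\kappa_a(t)|\leq\rho^a$ for $a\leq d$. With $e_a$ denoting the elementary symmetric polynomials in $k$ variables, define
$$w(t,z)=\sum_{a=0}^k\kappa_a(t)e_a(z).$$
When $t$ is a possible value of the sum, $w(t,z)=\bbE\prod_{l\leq k}(1+\eps_lz_l)$. The bound on $\kappa_a$ gives
$$|w(t,z)-1|\leq e^{r/4}-1\qquad\text{for complex }|t|\leq N/(8d)\text{ and }|z_l|\leq r .$$

Let $w_0$ and $w_1$ be the even and odd parts of $w$ in $t$. They are also its even and odd parts in $z$. Primes will denote derivatives in $t$. For $0\leq t\leq8N^{2/3}$ we have $t\leq N/(16d)$, so Cauchy's estimates and parity give, for all complex $|z_l|\leq3$,
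\begin{equation}\label{wbounds}
w_0'=O(d^2t/N^2),\qquad w_1=O(dt/N),\qquad w_1'=O(d/N).
\end{equation}
In the same range of $t$, taking $r=1$ shows that $w_0(t,\sigma)\geq\frac12$.

\medskip\noindent\emph{The main term.} Put $\tau=\sigma_1+\cdots+\sigma_k$ and $\omega=(1-\theta^2)^{(N-k)/2}$. Condition on $(\sigma,\theta)$ with $|\theta|<1$, and write $\theta=\tanh x$. The first product in $T(t)$ vanishes unless $\eps_l=\sigma_l$ for all $l\leq k$. In that case the remaining signs have sum $t-\tau$, and the second product equals $\omega e^{(t-\tau)x}$. So the conditional expectation is $\omega\,w(t,\sigma)e^{(t-\tau)x}$. Averaging over the overall signs of $\sigma$ and $\theta$ replaces this by $\omega F(t)$, where
$$F(t)=w_0\cosh(\tau x)\cosh(tx)-w_1\sinh(\tau x)\sinh(tx),$$
with $w_0,w_1$ evaluated at $(t,\sigma)$. We may take $x\geq0$. Writing $G=x\cosh(\tau x)\sinh(tx)$, we have
\begin{align*}
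F'-w_0'=w_0G&+w_0'\big(\cosh(\tau x)\cosh(tx)-1\big)\\
&-w_1'\sinh(\tau x)\sinh(tx)-w_1x\sinh(\tau x)\cosh(tx).
\end{align*}
For $u\geq0$ we have $\cosh u-1\leq\frac u2\sinh u\leq\frac{u^2}2\cosh u$ and $u\cosh u\leq(1+u)\sinh u$. Also $|\sinh(\tau x)|\leq\min(1,dx)\cosh(\tau x)$. These give
\begin{align*}
t\big(\cosh(\tau x)\cosh(tx)-1\big)&\leq\tfrac12(t^2+d^2)\,G,\\
|\sinh(\tau x)|\sinh(tx)&\leq d\,G,\\
tx\,|\sinh(\tau x)|\cosh(tx)&\leq(d+t)\,G .
\end{align*}
Since $d(d+t)/N=O(N^{-1/12})$, it follows from (\ref{wbounds}) that
$$F'-w_0'\geq\big(\tfrac12-O(N^{-1/12})\big)G\geq\tfrac14\,t\theta^2 .$$
Integrate over $S-1\leq t\leq S+1$, and put $W(z)=w_0(S+1,z)-w_0(S-1,z)$. We obtain
\begin{equation}\label{difference}
T(S+1)-T(S-1)\geq\frac S2\,\bbE[\omega\theta^2]+\bbE[\omega W(\sigma)].
\end{equation}
The event $|\theta|=1$ contributes zero to both sides, because both signs occur among $\eps_{k+1},\ldots,\eps_N$. Since $\omega\geq\frac12$ when $|\theta|\leq N^{-1/2}$, the first term on the right is at least $SQ_N/4$.

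\medskip\noindent\emph{The error term.} The polynomial $W$ has degree at most one in each variable, and $W(0)=0$. By Lemma \ref{null} and the symmetry of $\theta$,
$$\bbE\,W(\sigma+\theta\one)=\bbE\,W(\sigma-\theta\one)=0,$$
where $\one=(1,\ldots,1)$. By (\ref{wbounds}), the function $u\mapsto W(\sigma+u\one)$ is $O(d^2S/N^2)$ on the complex disc $|u|\leq2$. Its even part therefore differs from $W(\sigma)$ by $O(d^2S/N^2)\,u^2$ for $-1\leq u\leq1$. Taking $u=\theta$ gives
$$|\bbE\,W(\sigma)|=O(d^2S/N^2)\,\bbE\,\theta^2 .$$
Both $\theta^2$ and $1-\omega$ are at most $\min(1,N\theta^2)$. Hence, by Lemma \ref{rotation},
$$|\bbE[\omega W(\sigma)]|\leq|\bbE\,W(\sigma)|+\bbE\big[(1-\omega)|W(\sigma)|\big]=O\Big(\frac{d^2S}{\sqrt N}\Big)Q_N .$$
Substituting in (\ref{difference}),
$$T(S+1)-T(S-1)\geq SQ_N\Big(\frac14-O\Big(\frac{d^2}{\sqrt N}\Big)\Big).$$
As $Q_N>0$, this is positive when $N\geq Cd^4$ and $C$ is large enough. The three cases prove Theorem \ref{main}.\qed

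\begin{cor}\label{fixed}
If $\mu$ has a density, then there is $N_0(\mu)$ such that all the inequalities (\ref{white}) hold for $N\geq N_0(\mu)$.
\end{cor}

\begin{proof}
Only $m<\hd$ remains. By the Lebesgue density theorem, some point of the support of $\mu$ lies in the interior of a simplex with vertices in the support, so $P_\mu(1,d+1)>0$. Thus for some $c>0$, the convex hull of a block of $d+1$ blue points has mass at least $c$ with probability at least $c$. Inequality (\ref{LW}) also holds with $1$ in place of $h$, and gives
$$s(m+1,n)\leq(1-c)s(m,n)+(1-c)^{\lfloor n/(d+1)\rfloor}.$$
Together with (\ref{trivial}) and Lemma \ref{ratios}, this implies (\ref{goal}) for large $N$.
\end{proof}

\section{Examples in which the order is reversed}

\subsection{Small parts}

\begin{thm}\label{reverse}
There is an absolute constant $C$ such that for every $d\geq6$ and $N\geq Cd^4$, some law $\mu$ on $\Rd$ with a smooth positive density satisfies
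$$P_\mu(m+1,N-m-1)<\Big(1-\frac1{3N}\Big)P_\mu(m,N-m)\qquad\text{for all }2\leq m<\hd .$$
\end{thm}

We add a rare point to the moment curve, placed so that it almost always creates a Radon partition when it is blue and almost never when it is red. The probability is then nearly proportional to the size of the \emph{larger} part.

\begin{proof}
Choose distinct points $p_0,\ldots,p_d$ on the moment curve, and a point $z$ such that $p_0$ is the centroid of the simplex with vertices $p_1,\ldots,p_d,z$. Choose disjoint arcs $I_i$ around the $p_i$ and a ball $Z$ around $z$, so small that
\begin{equation}\label{inside}
I_0\text{ lies inside every simplex with one vertex in each of }I_1,\ldots,I_d,Z .
\end{equation}
Put $a=1/(4\sqrt N)$. Let $\mu_0$ be an atomless measure giving mass $1-a$ to $I_0$ and mass $a/d$ to each of $I_1,\ldots,I_d$. Let $\mu_\zeta=(1-\zeta)\mu_0+\zeta\lambda$, where $\lambda$ is uniform on $Z$.

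Fix $2\leq m\leq\hd$. Since $P_{\mu_0}(m,N-m)=0$, we have
$$P_{\mu_\zeta}(m,N-m)=D_m\zeta+o(\zeta)\quad\text{as }\zeta\to0,\qquad D_m=(N-m)\,p_{\rm blue}+m\,p_{\rm red}.$$
Here $p_{\rm blue}$ is the Radon probability when one blue point comes from $\lambda$ and all other points come from $\mu_0$, and $p_{\rm red}$ is defined similarly. In both situations there are at least $N/2$ blue points on the curve. They meet all of $I_1,\ldots,I_d$, except with probability at most $\beta=de^{-aN/(2d)}$. Suppose that they do, and that some red point on the curve lies in $I_0$.

If the point from $\lambda$ is blue, then (\ref{inside}) gives a Radon partition. Hence $p_{\rm blue}\geq1-a^m-\beta$.

If the point from $\lambda$ is red, choose an affine function that is negative on the other $m-1$ red points and positive on the blue points. This is possible because all these points lie on the moment curve. The function is negative at a point of $I_0$ and positive at a point of each of $I_1,\ldots,I_d$. By (\ref{inside}) it is negative on all of $Z$, so the colors are separated. Hence $p_{\rm red}\leq a^{m-1}+\beta$.

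Since $m\geq2$, we conclude that
$$|D_m-(N-m)|\leq\max(Na^2,da)+N\beta\leq\tfrac14$$
when $N\geq Cd^4$. For $2\leq m<\hd$ this gives $D_{m+1}\leq D_m-\frac12\leq(1-\frac1{2N})D_m$, with $D_m>0$. So $\mu_\zeta$ satisfies the required inequalities for small $\zeta>0$.

Finally, convolve $\mu_\zeta$ with a Gaussian of small variance. The Radon partitions of a set in general position are unchanged by small perturbations, so the probabilities converge as the variance tends to zero. The strict inequalities therefore persist.
\end{proof}

\begin{rmk}
For fixed $d$, a relative loss of order $1/N$ is the largest possible. In a Radon partition, at most $d+1$ blue points are indispensable. So for every law,
$$P_\mu(m+1,N-m-1)\geq P_\mu(m,N-m-1)\geq\Big(1-\frac{d+1}{N-m}\Big)P_\mu(m,N-m).$$
\end{rmk}

\subsection{Few points}

The assumption on $N$ in Theorem \ref{main} cannot be replaced by $N\geq d+2$. In the plane this follows at once from known results. If four points are in convex position with probability $q$, then $P_\mu(1,3)=(1-q)/4$ and $P_\mu(2,2)=q/3$. So (\ref{white}) is reversed when $q<3/7$. Scheinerman and Wilf \cite{ScW} showed that for uniform distributions on unions of small discs, $q$ can be arbitrarily close to the rectilinear crossing constant, which is at most $5/13<3/7$. The next construction is a spatial version of the three-armed configurations used for that constant.

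\begin{prop}\label{three}
There is a law $\mu$ on $\bbR^3$ with $P_\mu(1,4)>P_\mu(2,3)$ and $P_\mu(2,4)>P_\mu(3,3)$.
\end{prop}

\begin{proof}
Let $p$ be the probability that five points are not in convex position. Then $P_\mu(1,4)=p/5$ and $P_\mu(2,3)=(1-p)/10$. A Radon partition of six points is an edge of their Radon polygon \cite{Wh}, so it contains exactly two Radon partitions of five points. Hence
$$P_\mu(2,4)=P_\mu(1,4)+2P_\mu(2,3)=\tfrac15,\qquad P_\mu(3,3)=3P_\mu(2,3)=\tfrac3{10}(1-p).$$
Both claims are therefore equivalent to $p>1/3$.

Let $\nu$ be a compactly supported distribution on $\bbR^3$ with a density, whose projection to the first two coordinates has $q<3/7$. Let $c_1,\ldots,c_4$ be the vertices of a regular tetrahedron centered at the origin, with indices taken modulo $4$. Choose pairwise skew lines $\Lambda_i=c_i+\bbR u_i$ with $u_i$ very close to $c_i$. Let $\mu$ be the equal mixture of four clusters, the images of $\nu$ under
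$$(x,y,z)\mapsto c_i+\delta x\,u_i+\eta y\,v_i+\eta^2z\,w_i .$$
Here $\delta$ is small and fixed, and we let $\eta\to0$. Cluster $i$ then tends to a measure on a short segment $J_i\subset\Lambda_i$. Let $\Pi_i$ be the plane through $\Lambda_i$ and a median of the measure on $J_{i+1}$. It separates $J_{i+2}$ from $J_{i+3}$. Take $v_i$ to be a unit vector parallel to $\Pi_i$ and orthogonal to $u_i$, with its sign chosen below, and $w_i$ to be a unit normal to $\Pi_i$.

We count the following among the $1024$ assignments of five points to clusters. All probabilities are limits as $\eta\to0$.
\begin{enumerate}
\item There are $240$ assignments of type $(2,1,1,1)$. The inner of the two points that share a cluster lies in the convex hull of the other four.

\item There are $240$ assignments of type $(3,1,1)$. Three points in cluster $i$, ordered along $\Lambda_i$, have a combination with coefficient sum zero and signs $(+,-,+)$ that equals $\eta\xi v_i+O(\eta^2)$, where $\xi\neq0$ almost surely. Project along $\Lambda_i$, taking its image as the origin. The other two points get positive coefficients in the dependency exactly when $-\xi v_i$ lies in the cone of their images. The three other clusters surround the origin, so this happens for exactly one of the three pairs of clusters. The probability is $1/3$.

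\item There are $40$ assignments with three points in some cluster $i$ and two in cluster $i+1$. Choose the sign of $v_i$ so that $-\xi v_i$ points towards $J_{i+1}$ with probability at least $1/2$. Independently, the two points lie on opposite sides of $\Pi_i$ with probability $1/2$. So the cone condition holds with probability at least $1/4$.

\item There are $60$ assignments of type $(4,1)$. With probability greater than $4/7$, the four points in cluster $i$ have a combination with coefficient sum zero and signs $(+,+,+,-)$, in some order, that is a nonzero multiple of $\eta^2w_i$. The sign of the fifth coefficient is determined by the side of $\Pi_i$ containing the fifth point, and is positive with probability $1/2$.
\end{enumerate}
Altogether $\liminf_{\eta\to0}p\geq(240+80+10+\frac{120}7)/1024>1/3$.
\end{proof}

\subsection{Dependent points}

Independence cannot be weakened to exchangeability in Theorem \ref{main}. Let $m\geq3$ be odd. Take the vertices of a regular $m$-gon and of a concentric homothetic copy with ratio very close to $1$, and label these $N=2m$ points at random.

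In the plane, the number of separable $k$-subsets equals the number of ordered pairs of points with exactly $k-1$ points on their left. For each $0\leq j\leq m-2$, the polygon has $m$ ordered pairs of vertices with $j$ vertices on their left. Each gives four ordered pairs in our set, with $2j$, $2j+1$, $2j+1$ and $2j+2$ points on their left. The $2m$ radial ordered pairs have $m-1$ points on their left. So there are $4m$ separable $m$-subsets and $2m$ separable $(m-1)$-subsets. As $4m/\binom{2m}m>2m/\binom{2m}{m-1}$, a balanced partition is less likely to be a Radon partition than one with parts of sizes $m-1$ and $m+1$.

\section{Open problems}

Our examples with $m\geq\hd$ have $(d,N)=(2,4)$, $(3,5)$ or $(3,6)$, and we have no reason to think that the exponent $4$ is optimal.

\begin{ques}
Does Theorem \ref{main} hold for $N\geq Cd$, or even for $N\geq2d+1$?
\end{ques}

For $m=1$ and $d\geq4$ the moment curve gives equality in (\ref{white}), but the construction in Theorem \ref{reverse} needs a second red point.

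\begin{ques}
Let $d\geq4$, and let $N$ be sufficiently large in terms of $d$. Is $P_\mu(1,N-1)\leq P_\mu(2,N-2)$ for every law $\mu$ on $\Rd$?
\end{ques}

\end{document}
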